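# Pair-Stein Discrepancy: A Generator-Free Stein Operator for Nested Archimedean Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

A score-based Stein test for an Archimedean copula needs the generator and the margins. We construct a Stein operator that needs neither. Take two independent observations, and let $\tau_{ij}$ be Kendall's tau of coordinates $i$ and $j$, conditional on the componentwise maximum. We prove that the equalities among these functions determine the complete nesting structure of any copula in dimension $d\ge3$, with no regularity assumption. They all coincide exactly when the copula is Archimedean, up to ordinal sums. Two of them coincide in every triple exactly when the copula is a nesting of bivariate copulas. The resulting Stein kernel costs $O(d)$ to evaluate and gives a consistent rank test of exact finite-sample size. For every tree, we also construct an exact rank test of the nested Archimedean hypothesis with unspecified generators. It detects a violation of size $\varepsilon$ of the nesting identities from $O((d+\log\frac1{\alpha\beta})/\varepsilon^2)$ observations, where $\alpha$ and $\beta$ are the error probabilities. This order is minimax optimal in all four parameters, even among tests that know the margins.

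## 1. Introduction

Kernel Stein discrepancies turn a mean-zero identity into a goodness-of-fit test (Liu et al., 2016; Chwialkowski et al., 2016). They are useful because the identity does not involve the normalizing constant. Aich and Aich (2025) carried the idea to dependence models. They applied the Stein operator to a copula density and computed it, for Archimedean copulas, from the generator.

In a copula model, however, the unknown quantities are entire functions: the $d$ margins and the generator. For large $d$, one usually nests several Archimedean copulas along a tree (Joe, 1997; McNeil, 2008), which adds a generator at each node. A score-based test checks one specification of all these functions. A rejection does not tell us whether the generators were badly chosen or the structure itself is wrong.

We give a Stein identity in which all of these functions cancel. It acts on two observations and records only their componentwise maximum and which observation attains it in each coordinate.

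The main results are the following.

1. A set of coordinates can be nested inside a copula if and only if a two-observation symmetry holds (Theorem 5.1). This covers every copula, including singular ones.
2. A condition on triples of coordinates characterizes the nestings of bivariate copulas, and a stronger one characterizes Archimedean copulas and their ordinal sums (Theorem 6.1).
3. The symmetry gives a closed-form Stein kernel and a consistent rank test of exact size (Theorems 5.4 and 5.5).
4. The nested Archimedean hypothesis has a rank test of exact size whose sample complexity is minimax optimal, with constants independent of the dimension and the tree (Theorem 6.3).
5. Three observations suffice to reject Archimedean structure for an equicorrelated Gaussian copula, with power tending to one as $d\to\infty$ (Proposition 6.6).

Sections 2–4 cover earlier work, background and notation. Section 5 builds the discrepancy, and Section 6 contains the structural and optimality results. All proofs are in Appendix A.

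## 2. Related Work

### 2.1 Stein Discrepancies and Local Concordance

We follow Aich and Aich (2025) in seeking a Stein operator adapted to Archimedean dependence, but we use none of their theorems.

Conditioning concordance on the componentwise minimum of two observations goes back to Clayton (1978) and Oakes (1989). Oakes characterized smooth bivariate Archimedean models by the requirement that this local association be a function of the joint survival probability. We condition on all $d$ coordinates and compare different pairs of them, so no distribution function has to be estimated.

### 2.2 Testing Archimedean Structure

Jaworski (2010) and Bücher et al. (2012) test the bivariate Archimedean hypothesis through associativity. Their tests are asymptotic and assume smoothness. The randomization tests of copula symmetry of Beare and Seo (2020) are also justified asymptotically. Segers and Uyttendaele (2014) estimate the tree of a copula that is assumed to be nested Archimedean. Perreault et al. (2023) test equalities among unconditional Kendall coefficients, which are necessary for such a structure but not sufficient.

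A confidence band for the distribution function gives a conservative test, at the cost of a minimization over all generators. We know of no earlier consistent test of exact size for these hypotheses.

### 2.3 Separability

Nesting is known in economics as separability. For smooth functions, Leontief (1947) and Sono (1961) characterize it through ratios of partial derivatives. Honoré (1993) uses such ratios to identify frailty models. Debreu (1960) and Gorman (1968) show that overlapping separable sets force additive structure, and Stupňanová and Kolesárová (2011) describe associative multivariate copulas.

Theorem 5.1 turns the Leontief–Sono condition into an observable symmetry and removes its regularity assumptions. Corollary 6.2 is the copula form of Gorman's decomposition. We are not aware of an earlier version of the triple criterion in Theorem 6.1(b). One part of our minimax test uses the stability of Archimedean copulas under truncation, studied by Mesiar et al. (2008).

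## 3. Background: Copulas, Trees and Empirical Distributions

### 3.1 Archimedean and Associative Copulas

A copula is a distribution function on $[0,1]^d$ with uniform margins. It is 1-Lipschitz in each variable. It is Archimedean if $C(u)=\varphi^{[-1]}(\sum_j\varphi(u_j))$ for a generator $\varphi$. A bivariate copula $B$ is *associative* if $B(B(x,y),z)=B(x,B(y,z))$. We then write $B(x_1,\dots,x_r)$ for its iterate.

**F1** (Ling, 1965; see Nelsen, 2006, Section 4.1). An associative copula is an ordinal sum of Archimedean copulas, and in particular is commutative. It is Archimedean if and only if $B(t,t)<t$ for all $t\in(0,1)$.

### 3.2 Colourings and Trees

Our trees are rooted and have leaves $1,\dots,d$. Each internal node has at least two children. We identify a node with its set of leaves and write $i\wedge j$ for the lowest common ancestor of $i$ and $j$.

Let $\chi$ assign a colour to each unordered pair in $\{1,\dots,d\}$. A nonempty set $A$ is a *clan* if $\chi_{ik}=\chi_{jk}$ for all $i,j\in A$ and $k\notin A$.

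**F2** (Gallai, 1967; Ehrenfeucht and Rozenberg, 1990). The clans that are nested with, or disjoint from, every clan form a tree. At each internal node, either every union of children is a clan, or no union of at least two but not all children is a clan.

**F3** (Böcker and Dress, 1998). Suppose that no triangle has three colours and that no distinct $i,j,k,l$ satisfy
$$\chi_{ij}=\chi_{jk}=\chi_{kl}\ne\chi_{ik}=\chi_{il}=\chi_{jl}.$$
Then there is a tree for which $\chi_{ij}$ depends only on $i\wedge j$.

### 3.3 Empirical Distribution Functions

**F4.** Let $F_n$ be the empirical distribution function of an i.i.d. sample from $F$ on $\mathbb R^d$. There is an absolute constant $K$ such that, with probability at least $1-\beta$,
$$\|F_n-F\|_\infty\le K\sqrt{(d+\log(1/\beta))/n}$$
(Devroye and Lugosi, 2001, Chapters 2–4). For $d=2$, also $P(\|F_n-F\|_\infty\ge t)\le Ke^{-nt^2}$ (Kiefer, 1961).

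## 4. Standing Assumptions and Notation

**Assumption 4.1.** The observations $X_1,\dots,X_n\in\mathbb R^d$ are i.i.d. with continuous margins and copula $C$, and $d\ge3$.

Our tests depend on the data only through comparisons within columns. We therefore describe them on the uniform scale, with $U\sim C$. The letters $K$ and $c$ denote positive absolute constants whose values may change.

**Pairs.** For independent $U,U'\sim C$, put
$$M_j=\max(U_j,U_j'),\qquad S_j=\operatorname{sign}(U_j-U'_j),\qquad \tau_{ij}=\mathbb E[S_iS_j\mid M].$$
Thus $\tau_{ij}$ is a function of the whole vector $M$, and its mean is Kendall's tau. Equalities between these functions are understood almost surely.

**Modules.** Write $C_A$ for the margin of $C$ on $A$. A nonempty set $A$ is a *module* of $C$ if
$$C_A(a)=C_A(a')\quad\Longrightarrow\quad C(a,z)=C(a',z)\ \text{ for all } z\in[0,1]^{A^c}.$$
Equivalently, for any $i\in A$,
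$$C(u)=C_{\{i\}\cup A^c}\big(C_A(u_A),u_{A^c}\big).\tag{1}$$

**Nested models.** For a tree $T$, let $\mathcal H(T)$ be the class of copulas such that, at every internal node $v$ with children $v_1,\dots,v_r$,
$$C_v(u_v)=B_v\big(C_{v_1}(u_{v_1}),\dots,C_{v_r}(u_{v_r})\big).\tag{2}$$
Here $B_v$ is a bivariate copula, required to be associative if $r\ge3$. Let $\mathcal N(T)\subset\mathcal H(T)$ be the subclass in which every $B_v$ is associative.

The class $\mathcal N(T)$ contains all nested Archimedean copulas with tree $T$. By F1, each of its members with a positive density is nested Archimedean. The *star*, which has one internal node, corresponds to the ordinary Archimedean model.

Let $\mathcal M(T)$ be the family of nonempty unions of children of a common node. For $i\ne j$, let $A_{ij}\in\mathcal M(T)$ be the union of the two children of $i\wedge j$ that contain $i$ and $j$.

## 5. The Pair-Stein Discrepancy

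### 5.1 From a Symmetry to a Computable Kernel

One observation cannot carry a useful margin-free identity. A bounded function that has mean zero under the uniform law on every box vanishes almost everywhere. Two observations are enough.

**Theorem 5.1 (Modules and conditional concordance).** *For every copula $C$ and every $A$ with $2\le|A|<d$, the following are equivalent.*

*(a) $A$ is a module of $C$.*

*(b) For all $i,j\in A$, the pair $(S_i,S_j)$ is exchangeable given $(M_A,U_{A^c},U'_{A^c})$.*

*(c) $\tau_{ik}=\tau_{jk}$ for all $i,j\in A$ and $k\notin A$.*

Appendix A.1 contains the proof.

**Proposition 5.2 (Tree models).** *The following are equivalent: $C\in\mathcal H(T)$; every set in $\mathcal M(T)$ is a module; $\tau_{ik}=\tau_{jk}$ whenever $i\neq j$ and $k\notin A_{ij}$. Such a copula belongs to $\mathcal N(T)$ if and only if all its bivariate margins are associative.*

See Appendix A.2.

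Fix a continuous kernel $\kappa$ on $[0,1]^d$ whose mean embedding is injective on finite signed measures, for example a Gaussian kernel.

**Definition 5.3 (Pair-Stein operator).** For functions $g=(g_{ijk})$ in the RKHS of $\kappa$, set
$$\mathcal A_Tg(U,U')=\sum_{i<j}\ \sum_{k\notin A_{ij}}\xi_{ijk}\,g_{ijk}(M),\qquad \xi_{ijk}=(S_i-S_j)S_k.$$
The *Pair-Stein discrepancy* $\mathrm{PSD}_T(C)$ is the supremum of $\mathbb E\,\mathcal A_Tg$ over $\sum\|g_{ijk}\|^2\le1$.

**Theorem 5.4 (Closed form and detectability).** *Let $(\tilde M,\tilde S)$ be an independent copy of $(M,S)$. Then*
$$\mathrm{PSD}_T(C)^2=\mathbb E\big[\kappa(M,\tilde M)\langle\xi,\tilde\xi\rangle\big],$$
*and this is zero if and only if $C\in\mathcal H(T)$. For every tree, $\langle\xi,\tilde\xi\rangle$ can be computed in $O(d)$ operations. For the star,*
$$\langle\xi,\tilde\xi\rangle=4n_{++}n_{--}(P-2)-4n_{+-}n_{-+}(P+2),$$
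*where $P=\langle S,\tilde S\rangle$ and $n_{ab}=\#\{j:S_j=a,\ \tilde S_j=b\}$.*

The calculation is in Appendix A.3.

### 5.2 A Practical Test

Form $N=\lfloor n/2\rfloor$ disjoint pairs of observations, with maxima $M_r$ and signs $S_r$. Let $\hat M_{rj}=(R_{rj}/N)^{1/2}$, where $R_{rj}$ is the rank of $M_{rj}$ among the $N$ maxima in column $j$. The statistic is
$$V=\frac1{N^2}\sum_{r,s}\kappa(\hat M_r,\hat M_s)\langle\xi_r,\xi_s\rangle .$$

- **For the star**, resample by permuting the entries of each $S_r$ uniformly and independently, keeping the maxima fixed.
- **For a general tree**, first draw a uniform pair $i_r<j_r$ independently for each $r$, and set all entries of $\xi_r$ with $(i,j)\ne(i_r,j_r)$ to zero. Compute $V$ from these vectors. Resample by multiplying them by independent fair signs.

Take $J$ resamples, with $\alpha(J+1)$ a positive integer. Reject if $V$ is among the $\alpha(J+1)$ largest of the $J+1$ values, breaking ties at random.

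**Theorem 5.5 (Exact calibration).** *For every $n\ge2$, every $C\in\mathcal H(T)$ and all continuous margins, this test rejects with probability exactly $\alpha$. For every $C\notin\mathcal H(T)$, its power tends to one as $n\to\infty$.*

This is proved in Appendix A.4. The size statement is conditional on the maxima. It therefore remains true if they are used to choose a bandwidth or to select the most extreme pairs.

## 6. Theoretical Properties

### 6.1 Which Copulas Are Nested?

Proposition 5.2 starts from a given tree. The next result does not.

**Theorem 6.1 (Triple criterion).** *Let $C$ be any copula of dimension $d\ge3$.*

*(a) All the functions $\tau_{ij}$, $i\ne j$, coincide if and only if $C$ is the iterate of an associative copula. Hence $C$ is Archimedean if and only if they coincide and $C_{12}(t,t)<t$ on $(0,1)$.*

*(b) $C$ is a composition of bivariate copulas in which each variable appears once if and only if, for all distinct $i,j,k$, at least two of $\tau_{ij},\tau_{ik},\tau_{jk}$ coincide.*

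For general colourings, the condition in (b) does not produce a tree, because of the four-point pattern in F3. The main step of the proof, in Appendix A.5, shows that no copula realizes this pattern.

Call a copula *prime* if its only modules are the singletons and the full set of coordinates. Every bivariate copula is prime.

**Corollary 6.2 (Canonical decomposition).** *The modules of $C$ that are nested with, or disjoint from, every module form a tree, which is determined by the equalities among the $\tau_{ij}$. Along this tree, $C$ is a composition of prime copulas and iterates of associative copulas.*

See Appendix A.6.

### 6.2 Finite-Sample Exactness and Optimality

We now test the full hypothesis $\mathcal N(T)$, including associativity at nodes with two children. Define
$$\delta_A(C)=\sup\big\{C(a,z)-C(a',z):\ C_A(a)=C_A(a'),\ z\in[0,1]^{A^c}\big\},$$
$$\eta_{ij}(C)=\sup_{s,x,y}\big\{B(B(s,x),y)-B(B(s,y),x)\big\},\qquad B=C_{ij},$$
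$$\delta_T(C)=\max\Big\{\max_{A\in\mathcal M(T)}\delta_A(C),\ \max_{i\ne j}\eta_{ij}(C)\Big\}.$$
The number $\delta_A/2$ is the smallest uniform error with which $C(u)$ can be approximated by a function of $(C_A(u_A),u_{A^c})$. Also, $\eta_{ij}=0$ exactly when $C_{ij}$ is commutative and associative. By Proposition 5.2 and F1, $\delta_T(C)=0$ if and only if $C\in\mathcal N(T)$.

The test uses part of the sample to find a violated identity and the rest to confirm it. Let $\hat F$ be the empirical distribution function of the first $n_0=\lfloor n/2\rfloor$ observations, the training sample. A *probe* specifies two statistics $Y,Y'$ of a block of $m$ further observations. There are two kinds.

**Module probes $(A,a,a',z)$, with $A\in\mathcal M(T)$.** Put $W_a(u)=\ell+u_\ell$, where $\ell$ is the largest index in $A$ with $u_\ell>a_\ell$. If there is none, put $W_a(u)=u_{\min A}$. Let $k=\lfloor m\hat F(a,\mathbf 1)\rfloor$. Among the $k$ observations with smallest $W_a$, count those with $u_{A^c}\le z$, and divide by $m$ to obtain $Y$. Define $Y'$ in the same way from $W_{a'}$, with the same $k$. The training score is
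$$\hat F(a,z)-\hat F(a',z)-|\hat F(a,\mathbf 1)-\hat F(a',\mathbf 1)|.\tag{3}$$

**Associativity probes $(i,j,s,p,q)$, with $0\le p,q\le s\le1$.** Keep the $\lfloor sm\rfloor$ observations that are lowest in coordinate $i$, and re-rank them. Count those with $i$-rank at most $pm$ and $j$-rank at most $qm$, and divide by $m$ to obtain $Y$. Define $Y'$ by exchanging $p$ and $q$. The training score is $Y-Y'$ computed on the training sample, with $n_0$ in place of $m$.

For $\alpha\le1/4$, the test has three steps.

1. Choose a probe of largest training score. It suffices to take thresholds among the training values and the endpoints, and $s,p,q$ among the multiples of $1/n_0$.
2. Let $L=\lceil8\log(1/\alpha)\rceil$. From the remaining observations, form $L$ disjoint couples of blocks of size $m=\lfloor n/(4L)\rfloor$. In each couple, compute $Y$ on one block and $Y'$ on the other.
3. Count the couples with $Y>Y'$, breaking ties by fair coins. Apply the randomized upper-tail test of size $\alpha$ for $\mathrm{Binomial}(L,1/2)$.

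The order induced by $W_a$ depends only on comparisons within columns, so this is a rank test.

**Theorem 6.3 (Exact minimax test).** *Let $T$ be any tree, $0<\alpha,\beta\le1/4$ and $0<\varepsilon\le1/120$.*

*(a) For $n\ge4L$, the test rejects with probability exactly $\alpha$ under every $C\in\mathcal N(T)$ and all continuous margins. It has power at least $1-\beta$ against every $C$ with $\delta_T(C)\ge\varepsilon$ as soon as*
$$n\ge K\,\frac{d+\log(1/\alpha)+\log(1/\beta)}{\varepsilon^2}.$$

*(b) Any test of level $\alpha$ with this power guarantee needs*
$$n\ge c\,\frac{d+\log(1/\alpha)+\log(1/\beta)}{\varepsilon^2},$$
*even if it knows the margins.*

*Both statements also hold for $\mathcal H(T)$ when the $\eta_{ij}$ and the associativity probes are omitted.*

Appendix A.7 gives the proof. Part (a) also holds for $d=2$, with associativity probes alone.

**Corollary 6.4 (Confidence sets for the tree).** *Let $\hat{\mathcal T}$ be the set of trees not rejected. Each $T$ with $C\in\mathcal N(T)$ belongs to $\hat{\mathcal T}$ with probability exactly $1-\alpha$. Thus rejecting when $\hat{\mathcal T}$ is empty is a level-$\alpha$ test that $C$ is nested Archimedean for some tree. If $n\ge K(d\log d+\log\frac1{\alpha\beta})/\varepsilon^2$, then with probability at least $1-\beta$ every $T\in\hat{\mathcal T}$ has $\delta_T(C)<\varepsilon$.*

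The last claim follows from a union bound over the at most $(2d)^{2d}$ trees.

### 6.3 Joint Tails and High Dimension

**Proposition 6.5 (Tests in the tail).** *If $C\in\mathcal H(T)$ and $P(X\le w)>0$, then the copula of $X$ given $X\le w$ belongs to $\mathcal H(T)$.*

Both tests of $\mathcal H(T)$ can therefore be run on the $k$ observations in a fixed lower orthant, however extreme. Conditionally on $k$, Theorems 5.5 and 6.3 apply to the truncated copula with $k$ in place of $n$. No limit model for the tail is needed.

**Proposition 6.6 (Three observations).** *Given $U,U',U''$, cross-classify the $d$ coordinates by $S_j$ and $\mathbf 1\{U''_j>M_j\}$. Fisher's exact test for this $2\times2$ table is valid under every Archimedean copula. Against the Gaussian copula with fixed equicorrelation $\rho\in(0,1)$, its two-sided version has power tending to one as $d\to\infty$.*

The second statement reflects the failure of Luce's choice axiom in Thurstone's model (see Yellott, 1977). Both propositions are proved in Appendix A.8.

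## 7. Conclusion and Future Work

The nesting structure of a copula is encoded in the signs and the maximum of two observations. This gives a Stein operator free of generators and margins. Nested Archimedean structure can also be tested with exact size and at the optimal sample complexity.

Several questions remain.

- Theorem 6.3 measures separation by $\delta_T$. We have not proved that it is comparable to the uniform distance from $\mathcal N(T)$.
- Exhaustive search for the best probe takes time exponential in $d$. Any other choice based on the training sample keeps the exact size, but may lose the power guarantee.
- With a Gaussian kernel, the test of Section 5.2 costs $O(n^2d)$ per resample. We have proved its consistency, but not its optimality.
- We report no simulations.

## Impact Statement

These tests allow a structural assumption to be checked before any generator is fitted. Their guarantees require independent observations and continuous margins, and do not cover tied or serially dependent data. The tests are randomized, so the pairing, split and seed should be fixed in advance.

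## Appendix A. Proofs

### A.1 Proof of Theorem 5.1

**Lemma A.1.** *Let $a,b$ be distribution functions of finite measures on $[0,1]$ with no common atom. If $b\,da=a\,db$, then $(a(t),b(t))$ is a multiple of $(a(1),b(1))$ for every $t$.*

*Proof.* This is clear if $a(1)b(1)=0$, so assume otherwise. The measure $\nu=b\,da=a\,db$ has no atom, since an atom would be common to $da$ and $db$. As $d(ab)=2\nu$, the product $ab$ is continuous and vanishes at $0$.

Let $t_0<1$ be its largest zero. On $(t_0,1]$ both functions are positive, hence continuous, and $d\log a=d\log b$. Thus $a=\lambda b$ there for some $\lambda>0$. Right-continuity extends this to $t_0$. Since $a(t_0)b(t_0)=0$, both functions vanish on $[0,t_0]$. ∎

**Lemma A.2.** *Let $F,G$ be Lipschitz on $[0,1]^2$ and vanish where $xy=0$. Suppose that $F$ and $G-F$ are nondecreasing in each variable. Then $F$ is a function of $G$ if and only if $\nabla F$ is a multiple of $\nabla G$ almost everywhere.*

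*Proof.* Along horizontal and vertical lines, the increments of $F$ are dominated by those of $G$. Hence there are 1-Lipschitz functions $f$ and $f_y$ with
$$F(1,t)=f(G(1,t)),\qquad F(x,y)=f_y(G(x,y)).$$
The function $G(1,\cdot)$ takes every value of $G$. If $F$ is a function of $G$, it therefore equals $f(G)$. At each common point of differentiability we get $|\nabla F\cdot h|\le|\nabla G\cdot h|$ for all $h$, so $\nabla F$ is a multiple of $\nabla G$.

Conversely, let $H$ be $C^1$. Green's formula $\oint P\,dQ=\iint\det(\nabla P,\nabla Q)$ holds for Lipschitz $P,Q$ on a rectangle, by mollification. Apply it to $P=F$ and $Q=H(G)$ on $[0,1]\times[0,y]$. The determinant is zero almost everywhere, and $F$ vanishes on the left and bottom sides. The two remaining sides give
$$\int_0^{G(1,y)}f(t)H'(t)\,dt=\int_0^{G(1,y)}f_y(t)H'(t)\,dt .$$
Since $H$ is arbitrary, $f_y=f$ on $[0,G(1,y)]$. Thus $F=f(G)$. ∎

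To prove the theorem, fix distinct $i,j\in A$ and levels $w$ for the coordinates in $A'=A\setminus\{i,j\}$. Put
$$F_z(x,y)=C(x,y,w,z),\qquad G(x,y)=C_A(x,y,w),$$
where $x,y$ occupy coordinates $i,j$. Each pair $F_z,G$ satisfies the assumptions of Lemma A.2. Using regular conditional distributions, define
$$a(x,y,z)=P(U_j\le y,\ U_{A'}\le w,\ U_{A^c}\le z\mid U_i=x),$$
$$b(x,y,z)=P(U_i\le x,\ U_{A'}\le w,\ U_{A^c}\le z\mid U_j=y).$$
For each $z$, we have $(a,b)=\nabla F_z$ almost everywhere.

**(a) implies (b).** The variables $U_i$ and $U'_j$ are independent and uniform, and ties have probability zero. Conditioning on these variables shows that, on the event
$$\{S_i=1,\ S_j=-1,\ M_{A'}\le w,\ U_{A^c}\le z,\ U'_{A^c}\le z'\},$$
the pair $(M_i,M_j)$ has sub-probability density $\partial_1F_z\,\partial_2F_{z'}$. With the two signs reversed, the density is $\partial_2F_z\,\partial_1F_{z'}$.

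By (a) and Lemma A.2, both $\nabla F_z$ and $\nabla F_{z'}$ are multiples of $\nabla G$, so the two densities agree. Since $w,z,z'$ are arbitrary and orthants determine measures, (b) follows.

**(b) implies (c).** Both $M$ and $S_k$ are functions of the conditioning variables in (b). Hence $\mathbb E[(S_i-S_j)S_k\mid M]=0$.

**(c) implies (a).** Fix $k\notin A$ and all coordinates of $z$ except $t=z_k$. Exchanging $U$ and $U'$ preserves $M$ and reverses every sign. For bounded $g$ this gives
$$0=\mathbb E[(S_i-S_j)S_k\,g(M)]=4\,\mathbb E[S_k\,g(M);\ S_i=1,\ S_j=-1].$$
Take $g$ to be an arbitrary function of $(M_i,M_j,M_k)$, multiplied by the indicator that the other maxima lie below their fixed levels.

Given $(M_i,M_j)=(x,y)$, the cases $S_k=1$ and $S_k=-1$ contribute the measures $b(t-)\,da(t)$ and $a(t-)\,db(t)$ in the variable $t$. These measures therefore agree for almost every $(x,y)$. Moreover, $da$ and $db$ have no common atom for almost every $(x,y)$, because $P(U_k=U_k')=0$.

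By Lemma A.1, $\nabla F_z$ is almost everywhere a multiple of the gradient obtained by raising $z_k$ to $1$. Raise the coordinates of $z$ one at a time. It follows that $\nabla F_z$ is a multiple of $\nabla G$ almost everywhere, so $F_z$ is a function of $G$ by Lemma A.2.

We have shown that $C(u_A,z)$ is unchanged by any move of two coordinates of $u_A$ that preserves $C_A(u_A)$. Fix $i\in A$. For each other $j\in A$ in turn, raise $u_j$ to $1$ and lower $u_i$ so as to preserve $C_A$. This is possible by continuity. At the end, coordinate $i$ equals the original value of $C_A(u_A)$, which proves (1). ∎

### A.2 Proof of Proposition 5.2

If $i,j\in A\in\mathcal M(T)$, then $A_{ij}\subset A$. Theorem 5.1 therefore gives the equivalence of the second and third conditions. The first implies the second, because the arguments of an associative copula can be reordered and regrouped.

Assume the second condition. Setting coordinates equal to $1$ shows that if $A$ is a module of $C$, then $A\cap R$ is a module of $C_R$ whenever it is nonempty. At a node $v$, let $R$ contain one leaf from each child. Repeated use of (1) gives
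$$C_v(u_v)=C_R\big(C_{v_1}(u_{v_1}),\dots,C_{v_r}(u_{v_r})\big).\tag{4}$$
For $r=2$ this is (2).

For $r\ge3$, every pair in $R$ is a module of $C_R$. Hence $C_{ik}(x,z)=C_{jk}(x,z)$ for distinct $i,j,k\in R$, and likewise $C_{ki}=C_{kj}$. These relations connect all ordered pairs in $R$, so the corresponding margins equal one symmetric copula $B$. By (1),
$$B(B(x,y),z)=C_{ijk}(x,y,z)=B(x,B(y,z)).$$
Further use of (1) shows that $C_R$ is the iterate of $B$. This proves (2).

The last assertion holds because $C_{ij}$ equals $B_{i\wedge j}$, up to the order of its arguments. ∎

### A.3 Proof of Theorem 5.4

The reproducing property gives
$$\mathrm{PSD}_T(C)^2=\sum_{i<j}\sum_{k\notin A_{ij}}\big\|\mathbb E[(\tau_{ik}-\tau_{jk})\,\kappa(M,\cdot)]\big\|^2=\mathbb E[\kappa(M,\tilde M)\langle\xi,\tilde\xi\rangle].$$
By injectivity of the embedding and Proposition 5.2, this vanishes exactly on $\mathcal H(T)$.

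For a node $v$, let $n_v,s_v,\tilde s_v,p_v$ be the sums of $1,S_j,\tilde S_j,S_j\tilde S_j$ over $j\in v$. One pass through the tree computes them all. Two siblings $v,v'$ contribute
$$(n_{v'}p_v+n_vp_{v'}-s_v\tilde s_{v'}-s_{v'}\tilde s_v)(P-p_v-p_{v'})$$
to $\langle\xi,\tilde\xi\rangle$. This expands into a bounded number of terms $f(v)g(v')$. The identity $\sum_{v\ne v'}f(v)g(v')=\sum f\sum g-\sum fg$ makes the cost at each node linear in its number of children. The total is $O(d)$.

For the star, a pair $i,j$ contributes only if its sign types are $\{++,--\}$ or $\{+-,-+\}$. The respective contributions are $4(P-2)$ and $-4(P+2)$. ∎

### A.4 Proof of Theorem 5.5

Let $C\in\mathcal H(T)$. For the star, Theorem 5.1(b) applies to each $A=\{i,j\}$. The law of $S$ given $M$ is thus invariant under every transposition, and so under every permutation.

For a general tree, apply Theorem 5.1(b) to $A_{i_rj_r}$. Given $(i_r,j_r)$, the maxima and the signs outside this set, the difference $S_{ri_r}-S_{rj_r}$ is symmetric. Hence the thinned vector $\xi_r$ is symmetric given the maxima. If $A_{i_rj_r}$ contains all coordinates, this vector is zero.

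In both cases, resampling applies independent uniform elements of a finite group that preserves the conditional law of the data entering $V$. Therefore $V$ and its $J$ resamples are exchangeable, and the size is $\alpha$.

Now let $C\notin\mathcal H(T)$. Since $M_j^2$ is uniform, the Glivenko–Cantelli theorem gives $\max_r|\hat M_r-M_r|\to0$. Uniform continuity of $\kappa$ and the law of large numbers show that $V\to\mathrm{PSD}_T(C)^2>0$. After thinning, the limit is multiplied by $\binom d2^{-2}$.

Given the data, the resampled vectors are independent, bounded and centred. Each resampled statistic is nonnegative and has mean $O(1/N)$. Thus $V$ exceeds all of them with probability tending to one. ∎

### A.5 Proof of Theorem 6.1

Part (a) is Proposition 5.2 for the star, together with F1.

For (b), a composition of the stated form belongs to $\mathcal H(T)$ for a binary tree $T$. Any triple can be labelled so that $k\notin A_{ij}$, and then $\tau_{ik}=\tau_{jk}$.

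For the converse, colour each pair $\{i,j\}$ by $\tau_{ij}$. The lemma below and F3 give a tree for which $\tau_{ij}$ depends only on $i\wedge j$. Since $k\notin A_{ij}$ implies $i\wedge k=j\wedge k$, Proposition 5.2 gives $C\in\mathcal H(T)$. Every member of $\mathcal H(T)$ is a composition of the required form.

**Lemma A.3.** *If $\tau_{12}=\tau_{23}=\tau_{34}$ and $\tau_{13}=\tau_{14}=\tau_{24}$, then $\tau_{12}=\tau_{13}$.*

*Proof.* Fix levels $u_5,\dots,u_d$. Let $q_{12|34}$ be the sub-probability law of $(M_1,\dots,M_4)$ on the event
$$\{S_1=S_2\ne S_3=S_4\}\cap\{M_l\le u_l\text{ for all }l>4\}.$$
Define $q_{13|24}$ and $q_{14|23}$ similarly. We show that the last measure is both the arithmetic and the geometric mean of the first two.

**Step 1: Arithmetic mean.** With $\mathbf 1_{ij|kl}$ denoting the indicator of the sign pattern,
$$(S_1-S_3)(S_2-S_4)=4(\mathbf 1_{12|34}-\mathbf 1_{14|23}),$$
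$$(S_1-S_2)(S_3-S_4)=4(\mathbf 1_{13|24}-\mathbf 1_{14|23}).$$
By assumption, the conditional means of the left sides given $M$ are $\tau_{12}-\tau_{13}$ and $\tau_{13}-\tau_{12}$. Hence
$$q_{12|34}+q_{13|24}=2q_{14|23}.\tag{5}$$
It now suffices to prove $q_{12|34}=q_{14|23}$ for every choice of levels. Indeed, $\tau_{12}-\tau_{13}$ then integrates to zero over every lower orthant.

**Step 2: Absolute continuity.** Let $P_{ij}$ be the law of $(U_i,U_j)$. Then $q_{ij|kl}\ll P_{ij}\otimes P_{kl}$.

Under $q_{14|23}$, each of $(M_1,M_2)$ and $(M_3,M_4)$ has an absolutely continuous law, because its entries come from different observations. By (5), the same holds under $q_{12|34}$. This measure therefore gives no mass to the Lebesgue-null sets that carry the singular parts of $P_{12}$ and $P_{34}$. So it is absolutely continuous on $[0,1]^4$. The same argument applies to $q_{13|24}$, and (5) then covers $q_{14|23}$.

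**Step 3: Densities.** Let $f_{ij}$ be the density of the absolutely continuous part of $P_{ij}$. For distinct $i,j\le4$, put
$$c_i(u)=P(U_l\le u_l\ \forall l\ne i\mid U_i=u_i),$$
$$c_{ij}(u)=f_{ij}(u_i,u_j)\,P(U_l\le u_l\ \forall l\ne i,j\mid U_i=u_i,\ U_j=u_j).$$
By independence of $U$ and $U'$, the density of $q_{ij|kl}$ is $2c_{ij}c_{kl}$.

Suppose that $\tau_{ik}=\tau_{jk}$. Then $(M_i,M_j,M_k)$ has the same law on $\{S_i=S_k\ne S_j\}$ as on $\{S_j=S_k\ne S_i\}$. This remains true when the other maxima are restricted to lie below arbitrary levels. Comparing absolutely continuous parts and using Fubini's theorem gives
$$c_{ik}c_j=c_{jk}c_i\quad\text{almost everywhere}.\tag{6}$$

Also, $c_i(u)$ is almost everywhere at least the integral of $c_{ij}$ over coordinate $j$ from $0$ to $u_j$. A nonnegative function vanishes almost everywhere on the set where its indefinite integral is zero. Thus, almost everywhere, $c_{ij}>0$ implies $c_i>0$ and $c_j>0$.

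**Step 4: Geometric mean.** Where $c_{14}c_{23}=0$, all three densities vanish by (5). At almost every other point, $c_1,\dots,c_4$ are positive. Set $h_{ij}=c_{ij}/(c_ic_j)$. By (6),
$$h_{12}=h_{23}=h_{34}=:x,\qquad h_{13}=h_{14}=h_{24}=:y.$$
The densities of $q_{12|34}$, $q_{13|24}$ and $q_{14|23}$ are $2c_1c_2c_3c_4$ times $x^2$, $y^2$ and $xy$, respectively. Equation (5) becomes $(x-y)^2=0$, so the three densities agree. ∎

### A.6 Proof of Corollary 6.2

By Theorem 5.1, the modules of $C$ are the clans of the colouring $\tau$. Apply F2, and use (4) at each node.

If every union of children is a module, then $C_R$ is bivariate or, by Appendix A.2, the iterate of an associative copula. Otherwise $C_R$ is prime. Indeed, by (1) and (4), a nontrivial module of $C_R$ would make the corresponding union of children a module of $C$, contrary to F2. ∎

### A.7 Proof of Theorem 6.3

**Step 1: Exact size.** Let $C\in\mathcal N(T)$ and condition on the training sample. It suffices to show that $Y$ and $Y'$ have the same law. They are computed on independent blocks, so the $L$ comparisons are then independent fair coins.

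Consider a module probe. The variable $W_a(U)$ has a continuous distribution function $H$. Each of its sublevel sets is, up to a null set, a lower orthant in $u_A$. For example, if $\ell\in A$ and $0\le t<1$, then
$$\{W_a\le\ell+t\}=\{u_\ell\le\max(a_\ell,t),\ u_j\le a_j\text{ for all }j\in A\text{ with }j>\ell\}.$$
By (1),
$$P\big(H(W_a(U))\le t,\ U_{A^c}\le z\big)=C_{\{i\}\cup A^c}(t,z)$$
for any $i\in A$. The right side does not depend on $a$. Since $Y$ is a function of the values of $(H(W_a),U_{A^c})$ in the block, it has the same law as $Y'$.

Consider an associativity probe, with $B=C_{ij}$. For $p,q\le s$, define
$$\Gamma(s,p,q)=B(p,y),\qquad\text{where }B(s,y)=q.$$
This does not depend on the choice of $y$, because
$$|B(p,y)-B(p,y')|\le|B(s,y)-B(s,y')|.\tag{7}$$
The copula of $(U_i,U_j)$ given $U_i\le s$ takes the value $\Gamma(s,p,q)/s$ at $(p/s,q/s)$. Writing $p=B(s,x)$, we obtain
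$$\Gamma(s,p,q)-\Gamma(s,q,p)=B(B(s,x),y)-B(B(s,y),x).\tag{8}$$
Under the null hypothesis, every such truncated copula is therefore symmetric.

Condition on the smallest discarded $i$-coordinate, taken to be $1$ if nothing is discarded. The retained points are then an i.i.d. sample from one of these truncated laws. Their two columns of ranks are exchangeable, so $Y$ and $Y'$ have the same law.

**Step 2: Power.** Define the population score of a module probe by (3), with $C$ in place of $\hat F$. Define that of an associativity probe by (8). The supremum of the population scores is at least $\delta_T(C)$.

For an associativity probe, let $e$ be the uniform error of the block's bivariate empirical distribution function $F_m$. Let $s'$ and $p'$ be the order statistics of coordinate $i$ of ranks $\lfloor sm\rfloor$ and $\lfloor pm\rfloor$. Let $y'$ be the order statistic of coordinate $j$ of rank $\lfloor qm\rfloor$ among the retained points. An order statistic of rank zero is taken to be zero. Then $Y=F_m(p',y')$, and
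$$|s'-s|,\ |p'-p|\le e+\tfrac1m,\qquad |B(s,y')-q|\le2\big(e+\tfrac1m\big).$$
Together with (7), this yields
$$|Y-\Gamma(s,p,q)|\le4\big(e+\tfrac1m\big).\tag{9}$$

For a module probe, let $F_m$ be the block's $d$-variate empirical distribution function. The $k$ selected points and the points with $u_A\le a$ are both initial segments of the order induced by $W_a$. Hence
$$|Y-F_m(a,z)|\le|k/m-F_m(a,\mathbf 1)|.\tag{10}$$

Put $e_0=\|\hat F-C\|_\infty+1/n_0$. By (3) and (9), every training score is within $8e_0$ of its population score. If $\delta_T(C)\ge\varepsilon$, the selected probe thus has population score at least $\varepsilon-16e_0$.

For a couple of blocks, let $e_1$ be the largest empirical error relevant to this probe. It involves either two bivariate distribution functions or four fixed orthants. From (9) and (10),
$$Y-Y'\ge\varepsilon-18e_0-8e_1-8/m .$$
Under the stated bound on $n$, we have $m\ge32/\varepsilon$. By F4, $e_0\le\varepsilon/72$ with probability at least $1-\beta/2$. On this event, a comparison can fail only if $e_1\ge\varepsilon/16$. By F4 and Hoeffding's inequality, that has conditional probability at most $Ke^{-cm\varepsilon^2}$.

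The binomial test rejects whenever at least $3L/4$ comparisons succeed, since the null probability of this event is at most $e^{-L/8}\le\alpha$. The probability of more than $L/4$ failures is at most
$$2^L\big(Ke^{-cm\varepsilon^2}\big)^{L/4}\le\exp(KL-cn\varepsilon^2).$$
This is at most $\beta/2$ when the constant in (a) is large enough, which proves (a).

**Step 3: Alternatives for the lower bound.** Every tree has two sibling leaves, say $1$ and $2$. Thus $A=\{1,2\}\in\mathcal M(T)$. The independence copula $\Pi$ belongs to $\mathcal N(T)$.

Let $r(t)=\operatorname{sign}(\frac12-t)$ and $\theta=60\varepsilon\le\frac12$. If $|h|\le1$ and $\int h=0$, then
$$1+\theta\,r(u_1)\,h(u_3,\dots,u_d)\tag{11}$$
is a copula density. Taking $a=(\frac12,1)$ and $a'=(1,\frac12)$ shows that this copula has
$$\delta_A\ge\frac\theta2\,\sup_z\int_{[0,z]}h.\tag{12}$$

**Step 4: Dependence on $\alpha$ and $\beta$.** Take $h=r(u_3)$, so that $\delta_A\ge\theta/4\ge\varepsilon$. Both Kullback–Leibler divergences between (11) and $\Pi$ are at most $\theta^2$. Data processing, applied to the outcome of the test, gives
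$$n\theta^2\ge\tfrac34\log(1/\alpha)-\log2\ge\tfrac14\log(1/\alpha).$$
The reverse divergence gives the same bound with $\beta$. This proves (b) when $d<6$.

**Step 5: Dependence on $d$.** For $d\ge6$, let $q=\lfloor(d-2)/4\rfloor$. Among coordinates $3,\dots,d$, take two disjoint groups, each consisting of $q$ pairs.

Given $\sigma\in\{\pm1\}^q$, label the two coordinates of the $l$th pair of a group by $\sigma_l$ and $-\sigma_l$. If exactly one coordinate of the group exceeds $1-1/(2q)$, let $f_\sigma$ be its label. Otherwise let $f_\sigma=0$. With $\gamma=(1-1/(2q))^{2q-1}\ge e^{-1}$,
$$\int f_\sigma=0,\qquad\int f_\sigma f_{\sigma'}=\gamma\,\langle\sigma,\sigma'\rangle/q.$$
The integral of $f_\sigma$ over the orthant that forbids exceedances in the negatively labelled coordinates is $\gamma/2$.

Let $h$ be the product of two such functions, one for each group. By (12), $\delta_A\ge\theta\gamma^2/8\ge\varepsilon$.

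Let $\bar P$ be the law of the sample when both sign vectors are drawn independently and uniformly. Let $\zeta,\zeta'$ be independent averages of $q$ fair signs, and put $\lambda=n\theta^2\gamma^2$. For $\lambda<q$,
$$1+\chi^2(\bar P\,\|\,\Pi^{\otimes n})=\mathbb E(1+\theta^2\gamma^2\zeta\zeta')^n\le\mathbb E\,e^{\lambda\zeta\zeta'}\le\mathbb E\,e^{\lambda^2\zeta^2/(2q)}\le(1-\lambda^2/q^2)^{-1/2}.$$
The last two bounds follow from $\mathbb E\,e^{t\zeta}\le e^{t^2/(2q)}$, the second after integrating $t$ against a Gaussian.

If $n\theta^2\le q/2$, the total variation distance between $\bar P$ and $\Pi^{\otimes n}$ is therefore below $1/4$. This is incompatible with $\alpha+\beta\le1/2$. Hence $n>q/(2\theta^2)\ge cd/\varepsilon^2$. Combining this with Step 4 proves (b).

Steps 3–5 use only $\delta_A$, and the analysis of module probes uses only the module property. This gives both statements for $\mathcal H(T)$. ∎

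### A.8 Proofs of Propositions 6.5 and 6.6

**Proposition 6.5.** Work on the uniform scale. By Proposition 5.2, it suffices to show that a module $A$ remains one after truncation. Write $C(a,z)=D(C_A(a),z)$ as in (1). Since $D$ is a copula, for $z\le w_{A^c}$ we have
$$|C(a,z)-C(a',z)|\le|C(a,w_{A^c})-C(a',w_{A^c})|.$$
For $a\le w_A$, the quantity $C(a,w_{A^c})/C(w)$ is the $A$-margin of the truncated law. So the truncated distribution function depends on $a$ only through this margin. Its univariate margins are continuous, and the same property therefore holds for its copula. ∎

**Proposition 6.6.** Under an Archimedean copula, $S$ is exchangeable given $(M,U'')$, by Appendix A.4. The table is therefore hypergeometric given its totals, and Fisher's test is valid.

Under the Gaussian alternative, we may represent the three observations as $(a+Z_j)_j$, $(a'+Z'_j)_j$ and $(a''+Z''_j)_j$. Here the $Z$'s are independent standard normals, and $a,a',a''$ are independent $N(0,\rho/(1-\rho))$ variables. Given these three factors, the columns are i.i.d.

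Let $\Delta(a,a',a'')$ be the conditional covariance of the two indicators that define the table. It is real-analytic, being a polynomial in Gaussian measures of translates of fixed sets. We show that it is not identically zero.

Fix $a>a'$, so that $P(S_j=1)>1/2$. With $R=\Phi'/\Phi$, and with $M_j$ measured on the Gaussian scale,
$$P(S_j=1\mid M_j=t)=\frac{R(t-a)}{R(t-a)+R(t-a')}\longrightarrow\frac12\qquad(t\to-\infty).$$
Conditioning on $a''+Z''_j>M_j$ reweights the law of $M_j$ by $\Phi(a''-t)$. As $a''\to-\infty$, the reweighted law moves to $-\infty$. Thus $P(S_j=1\mid a''+Z''_j>M_j)\to1/2$, and $\Delta\ne0$ for sufficiently negative $a''$.

By analyticity, $\Delta\ne0$ almost surely. The corner count of the table then differs from its hypergeometric mean by $d\Delta+o(d)$, whereas the hypergeometric variance is at most $d$. By Chebyshev's inequality, the two-sided $p$-value tends to zero almost surely. ∎
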